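# MAP Inference via Low-Dimensional ℓ₂-Spheres: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Shen, Zhang and Ghanem showed that one ℓ₂-sphere constraint makes the linear programming (LP) relaxation of MAP inference exact. For n binary variables their sphere lies in ℝⁿ. We determine how far this dimension can be reduced by formulations whose constraints do not depend on the potentials. Our lower bounds are for binary pairwise models.

If the sphere acts on the marginals and excludes all fractional points, its dimension is at least n/297 on every graph. With n auxiliary variables and 2n extra inequalities, a circle suffices. The price is precision. Define the tolerance as the violation of the unit sphere equation that can be allowed, with the linear constraints exact, while the optimal value stays within 1/2 of the MAP value for all potentials in [−1,1]. On the complete graph, the best tolerance of a polynomial-size LP with a sphere in ℝ^{m+1} is m⁻²4^{−n/m}, up to a factor O(log⁴ n), for log² n ≤ m ≤ n. At polynomial size and tolerance n⁻³, the least dimension is Θ(n/log n) on complete graphs and Θ(n/log² n) on square grids. No complexity assumption is used.

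## 1 Introduction

Maximum a posteriori (MAP) inference asks for the most probable labeling of a graphical model. Its standard LP relaxation, over the local marginal polytope, may have fractional optima. The LS-LP reformulation of Wu, Shen, Zhang and Ghanem [24] removes them with a single equation: the variable marginals must lie on the sphere circumscribed about the unit cube. The feasible points are then exactly the labelings [24, Lemma 2], and the optimal value is the MAP value [24, Theorem 1].

All the nonconvexity of LS-LP lies in this sphere, and the cost of searching a sphere globally grows exponentially with its dimension. It is therefore natural to look for a smaller one. One could let the sphere act on factor marginals, tighten the LP, or add auxiliary variables. Precision also matters, because the algorithm of [24] enforces the constraints only approximately. We ask which pairs of dimension and tolerance can be achieved.

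This paper makes three contributions. Throughout, the constraints may depend on the graph but not on the potentials. The lower bounds and tolerance estimates concern binary pairwise models with n variables.

**1)** A sphere on the marginals cannot be much smaller than that of LS-LP. If it excludes all fractional points, it needs dimension n/297, whatever the graph and the relaxation. If it only has to make the local polytope give the correct value, its least dimension is, up to a constant factor, the size of a minimum feedback vertex set (Theorem 1).

**2)** With auxiliary variables, a sphere in ℝ^{m+1} suffices for every m ≥ 1 and every factor graph. For binary pairwise models its tolerance is Ω(m⁻²4^{−n/m}) (Theorem 2).

**3)** On complete graphs, both factors in this expression are necessary. For polynomial-size LPs and log² n ≤ m ≤ n, the construction is optimal up to O(log⁴ n). Moreover, no polynomial-size formulation improves the tolerance of LS-LP by more than O(log² n), whatever its dimension (Theorem 3). On square grids, polynomial-size LPs reduce the exponent by a factor Θ(log n), and by no more (Theorem 4).

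## 2 Related Work

Replacing integrality by a concave quadratic condition goes back to Raghavachari [18]. The intersection of a box and a sphere underlies ℓp-box ADMM [23], and LS-LP [24] combines it with the local polytope. These formulations use a nonconvex direction for every binary variable.

Pardalos and Vavasis [16] and Matsui [13] proved that quadratic programs with one nonconvex direction are NP-hard. Their reductions pack many bits into one real number. So the possibility of trading dimension for precision is known, and our contribution is the optimal rate of exchange. Our construction adapts the sequences of reflections of Ben-Tal and Nemirovski [2] and Kaibel and Pashkovich [10]. Enforcing integrality on a separator only is the idea of cutset conditioning [17].

Without a nonconvex constraint, the marginal polytope of the complete graph needs exponentially many inequalities [6, 11], even approximately [3]. Aboulker et al. [1] transferred the exact bound to grids and minor-closed classes, and we use their wiring idea.

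The closest lower bounds concern integer variables. Following [9], Cevallos, Weltge and Zenklusen [4] showed that subexponential mixed-integer formulations of the cut polytope need Ω(n/log n) integer variables. They slice a formulation into convex pieces and combine the pieces into one LP. Subdividing the nonconvex directions also underlies Vavasis's approximation scheme [20]. Our argument differs in two ways. **1)** We keep a single piece and apply the Sauer–Shelah lemma inside it. This gives the sharp base 4. On grids it gives an exponent of order n/log n, although the whole marginal polytope has an LP of size 2^{O(√n)}. **2)** We shrink the piece towards a labeling, which gives the polynomial factor.

Theorem 1 rests on a statement about quadratic maps from the cube to a sphere. It is in the spirit of the results of Nisan and Szegedy [15] on low-degree Boolean functions and of Wood [22] on polynomial maps between spheres. We do not know of an earlier version of it.

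## 3 Background

Logarithms are to base 2, and ‖·‖ is the Euclidean or Frobenius norm. The letters c and C denote positive absolute constants.

### 3.1 MAP Inference as a Linear Program

Let G = (V,E) be a graph with n ≥ 2 vertices. A labeling x ∈ {0,1}^V has the marginal vector μ(x), with entries μ_i = x_i for i ∈ V and μ_ij = x_i x_j for ij ∈ E. The marginal polytope M_G is the convex hull of these vectors. It is full-dimensional, and

$$\mathrm{MAP}(\theta)=\max_{\mu\in M_G}\langle\theta,\mu\rangle .$$

The local polytope L_G is defined by 0 ≤ μ_i ≤ 1 and

$$\max(0,\mu_i+\mu_j-1)\le\mu_{ij}\le\min(\mu_i,\mu_j).$$

These coordinates are affinely equivalent to those of [24]. We have L_G = M_G if and only if G is a forest. If G has treewidth less than h, then M_G is a projection of a polytope with O(n2^h) inequalities [21].

Write dist(μ) for the ℓ₁-distance from μ to M_G. By duality,

$$\operatorname{dist}(\mu)=\max_{\|\theta\|_\infty\le1}\big(\langle\theta,\mu\rangle-\mathrm{MAP}(\theta)\big).\tag{1}$$

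**Lemma 1.** *Let μ ∈ L_G and S ⊆ V, and suppose that the restriction of μ to G − S lies in M_{G−S}. For each edge e meeting S, choose an endpoint i(e) ∈ S. Then*

$$\operatorname{dist}(\mu)\le\sum_{e\cap S\neq\emptyset}\mu_{i(e)}(1-\mu_{i(e)}).$$

*Proof.* Take a distribution on the labelings of G − S with the given marginals. Draw each variable i ∈ S independently with mean μ_i. Only the marginals of edges meeting S change, from μ_ij to μ_iμ_j. The difference is a covariance of two bits. It equals μ_i(1−μ_i) times a difference of two conditional probabilities. ∎

### 3.2 Sphere Formulations

**Definition 1.** A *sphere formulation* of G of *dimension* r consists of a polyhedron Q and affine maps π: Q → ℝ^{V∪E} and σ: Q → ℝ^r. A point z ∈ Q is *feasible* if ‖σ(z)‖ = 1. Every labeling x must have a *lift*, that is, a feasible z with π(z) = μ(x). The associated problem is

$$\max\ \langle\theta,\pi(z)\rangle\quad\text{s.t.}\quad z\in Q,\ \ \|\sigma(z)\|^2=1.$$

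The *size* is the maximum of n, r and the number of inequalities of Q. The formulation is called

- *exact* if π(z) ∈ M_G for every feasible z;
- *integral* if π(z) is the marginal vector of a labeling for every feasible z;
- *direct* if σ(z) is an affine function of π(z);
- *ε-robust*, for 0 < ε ≤ 1, if dist(π(z)) ≤ 1/2 whenever z ∈ Q and |‖σ(z)‖² − 1| ≤ ε.

By (1), ε-robustness says that relaxing the sphere equation by ε gives a value of at most MAP(θ) + 1/2 for all ‖θ‖_∞ ≤ 1. This is enough to recover the MAP value for potentials in {−1,0,1}. We refer to ε as the *tolerance*.

LS-LP has Q = L_G and σ(μ) = (2μ_i − 1)_{i∈V}/√n. It is direct and integral, and

$$1-\|\sigma\|^2=\frac4n\sum_i\mu_i(1-\mu_i).$$

By Lemma 1, averaged over the choice of endpoints, it is 4/n²-robust.

### 3.3 Tools

**(F1)** [3] The nonnegative rank of the matrix with entries (1 − aᵀb)² + 1, for a, b ∈ {0,1}^k, is 2^{Ω(k)}.

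**(F2)** [11] If a polyhedron with s inequalities projects onto M_{K_d}, then s + 1 ≥ 1.5^d.

**(F3)** [2] Let B be the unit ball of ℝ^r. Some projection B′ of a polyhedron with O(r) inequalities satisfies B ⊆ B′ ⊆ 2B.

**(F4)** (Sauer–Shelah [19]) If X ⊆ {0,1}^N and |X| > Σ_{i≤d} C(N,i), then X *shatters* some d + 1 coordinates: all patterns occur on them. In particular, X shatters at least log|X|/log(N+1) coordinates. If |X| ≥ 2^{N/2}, it shatters at least N/10.

**(F5)** For m ≥ 1 and 0 < R ≤ 16, the unit sphere of ℝ^{m+1} is covered by at most (16/R)^m balls of radius R centred on it.

For R ≥ 2, fact (F5) is trivial. For R < 2, take a maximal R-separated set. The balls of radius R/2 about its points are disjoint and lie in the shell with radii 1 ± R/2. Comparing volumes bounds their number by 2(m+1)(4/R)^m ≤ (16/R)^m.

## 4 Spheres on the Marginals

In a direct formulation, σ is a quadratic function of the labeling. The following lemma shows that such a function cannot separate the labelings in low dimension.

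**Lemma 2.** *Let f: {0,1}ⁿ → ℝ^r have degree at most two, with ‖f(x)‖ = 1 for all x. Then f can be made constant by fixing at most 297r variables.*

The proof is in Appendix A. It bounds the size of a matching among the quadratic terms of f, in four steps.

1. The coefficients are rescaled so that every matched variable has the same weight.
2. The coefficient matrices are shown to have bounded average weight on every subspace.
3. They are split into two parts, one with bounded row norm and one with bounded column norm.
4. A fourth-moment identity then forces r to be large.

**Theorem 1.** *Consider a direct sphere formulation of G of dimension r.*

*(i) If it is integral, then r ≥ n/297, regardless of its size.*

*(ii) Let τ be the least number of vertices whose removal makes G a forest. If the formulation is exact, with Q = L_G and π the identity, then r ≥ τ/297. Such a formulation exists with r = max(τ,1).*

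*(iii) If it is exact and of size s, and G = K_n, then r ≥ (n − log_{1.5}(s+1))/297.*

*Proof.* By Lemma 2, σ takes a single value σ₀ on the lifts of a subcube whose set I of free variables has |I| ≥ n − 297r.

(i) If I is nonempty, the midpoint of the lifts of two labelings in the subcube is feasible and fractional. So I is empty.

(ii) Extend each μ ∈ L_{G[I]} to G by using the fixed values outside I, and μ_ij = μ_iμ_j on edges with a fixed endpoint. This extension is affine and maps into L_G. Since M_{G[I]} is full-dimensional, σ equals σ₀ on the whole image. Exactness gives L_{G[I]} = M_{G[I]}, so G[I] is a forest.

Conversely, place the sphere of LS-LP on a nonempty set S for which G − S is a forest. Lemma 1 shows that this formulation is exact.

(iii) Every point of Q ∩ {σ = σ₀} is feasible. This polyhedron therefore projects onto the marginal polytope of the complete graph on I. Now apply (F2). ∎

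**Remark.** The shape of the constraint is essential here. On M_{K_n}, the variance of Σ_i 2^i x_i is a linear function of μ minus the square of another, and it vanishes only at labelings. So a parabola in the plane does what a sphere cannot do in fewer than n/297 dimensions.

## 5 Reformulation with a Low-Dimensional Sphere

### 5.1 A Sequence of Reflections

We let each bit decide whether a point is reflected in a mirror. A fractional bit produces a partial reflection, which shortens the point.

Fix m ≥ 1 and put K = ⌈n/m⌉. Split 1,…,n into at most m consecutive groups of size at most K. Let j(i) be the group of i, and let its *level* k(i) ∈ {1,…,K} be its position in the group.

**Lemma 3.** *There are 2n rational linear inequalities in (y,λ) ∈ [0,1]ⁿ × ℝⁿ and a rational affine map σ into ℝ^{m+1} with the following properties. Every y ∈ {0,1}ⁿ extends to a solution with ‖σ‖ = 1. Every solution satisfies*

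$$1-\|\sigma\|^2\ \ge\ \frac{4^{-K-3}}{m}\sum_i k(i)^2\,y_i(1-y_i).\tag{2}$$

*Proof.* Put β = 2^{−K−2}/√m and φ₀ = 0. For 1 ≤ k ≤ K, choose an angle φ_k with rational sine and cosine such that

$$|\varphi_k-(2^{k+1}-k-2)\beta|\le\beta/10 .$$

Taking tan(φ_k/2) dyadic, O(log(1/β)) bits suffice. Then

$$\varphi_k-2\varphi_{k-1}\ge0.7k\beta,\qquad 2\varphi_k\le m^{-1/2}.\tag{3}$$

Let e₀,…,e_m be the standard basis, and define

$$u_i=-\sin\varphi_{k(i)}\,e_0+\cos\varphi_{k(i)}\,e_{j(i)},$$

$$p^0=e_0,\qquad p^i=p^{i-1}+\lambda_iu_i,\qquad h_i=-\langle u_i,p^{i-1}\rangle .$$

Both pⁱ and h_i are affine in λ. Set σ = pⁿ. Choose a rational c_i with k(i)β/2 ≤ c_i ≤ 0.6k(i)β, and impose

$$\lambda_i\ge c_iy_i,\qquad 2h_i-\lambda_i\ge c_i(1-y_i).\tag{4}$$

Since u_i is a unit vector,

$$\|p^{i-1}\|^2-\|p^i\|^2=\lambda_i(2h_i-\lambda_i)\ge c_i^2\,y_i(1-y_i).$$

Summing over i proves (2).

For y ∈ {0,1}ⁿ, set λ_i = 2h_i y_i recursively. Each step is the identity or a reflection, so ‖σ‖ = 1. To verify (4), it suffices to show that 2h_i ≥ c_i.

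Group j acts only in the plane spanned by e₀ and e_j. Write the component of the current point in this plane as ϱ(cos ψ, sin ψ). At the start of the group ψ = 0, and ϱ stays constant throughout the group. The step at level k either keeps ψ or replaces it by 2φ_k − ψ. By induction, ψ ∈ [0, 2φ_k] after that step.

By (3), each group multiplies the e₀-coordinate by at least cos(m^{−1/2}) ≥ 1 − 1/(2m). Hence ϱ ≥ 1/2 in every group. Just before the step at level k we have ψ ≤ 2φ_{k−1}, and so

$$2h_i=2\varrho\sin(\varphi_k-\psi)\ge\sin(0.7k\beta)\ge0.6k\beta\ge c_i.\qquad∎$$

### 5.2 Equivalent Reformulation

**Theorem 2.** *Let m ≥ 1.*

*(i) Consider any factor graph with finite state spaces X_i, and let n = Σ_i ⌈log|X_i|⌉. One can add n variables, 2n rational inequalities and one sphere constraint in ℝ^{m+1} to its local polytope, so that the feasible marginals are exactly the labelings.*

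*(ii) For a binary pairwise model of maximum degree Δ ≥ 1, every point of the resulting polyhedron satisfies*

$$\operatorname{dist}(\mu)\le256\,m\min(\Delta,m)\,4^{n/m}\,(1-\|\sigma\|^2).\tag{5}$$

*In particular, the formulation is ε-robust for ε = 4^{−n/m}/(512m²).*

*Proof.* (i) Give the states of each variable distinct binary codes. The probability that a given code bit equals 1 is linear in the marginal of that variable. Apply Lemma 3 with y the vector of these n probabilities. Every labeling has a lift. On the sphere, (2) forces y to be binary. Each variable marginal is then a point mass, and by local consistency so is each factor marginal.

(ii) Here y_i = μ_i. Apply Lemma 1 with S = V, choosing for each edge an endpoint of larger level, with ties broken arbitrarily. Vertex i is chosen at most

$$\min(\Delta,mk(i))\le\min(\Delta,m)\,k(i)^2$$

times. Now use (2) and K + 3 ≤ n/m + 4. ∎

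## 6 Tolerance Analysis

The lower bounds of this section assume only robustness. The formulation need not be exact or direct, its coefficients may be arbitrary real numbers, and σ(Q) need not lie in the unit ball. We fix one lift of each labeling and call its σ-value the *image* of the labeling.

### 6.1 Labelings in a Small Cap

**Lemma 4.** *There is a constant C₀ with the following property. Consider an ε-robust formulation of size at most s, and let k ≥ C₀ log s and γ ≥ 1/2. Suppose that there are labelings x^b and affine functions ℓ_a, for a, b ∈ {0,1}^k, such that:*

- *the images of all x^b lie in a ball of radius R centred on the unit sphere;*
- *each ℓ_a is nonnegative on M_G and has its non-constant coefficients in [−1,1];*
- *ℓ_a(μ(x^b)) = γ(1 − aᵀb)².*

*Then ε < 5R²/γ.*

*Proof.* Let o be the centre of the ball and z^b the lift of x^b. With B′ from (F3), put

$$Q'=\{z\in Q:\ \sigma(z)-o\in RB',\ \ 1-R^2/2\le\langle\sigma(z),o\rangle\le1\}.$$

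This set contains every z^b. It is a projection of a polyhedron with O(s) inequalities. On Q′, the function

$$g(z)=\|\sigma(z)\|^2-1=\|\sigma(z)-o\|^2+2(\langle\sigma(z),o\rangle-1)$$

takes values in [−R², 4R²].

Suppose that ε ≥ 5R²/γ, and put t = 1/(2γ) ≤ 1. Given a ≠ 0, choose b with aᵀb = 1. For z ∈ Q′, let z_t = (1−t)z^b + tz. Since g(z^b) = 0 and ‖σ(z) − σ(z^b)‖ ≤ 3R,

$$|g(z_t)|=\big|\,t\,g(z)-t(1-t)\|\sigma(z)-\sigma(z^b)\|^2\big|\le10tR^2\le\varepsilon .$$

Robustness gives tℓ_a(π(z)) = ℓ_a(π(z_t)) ≥ −1/2. Thus ℓ_a∘π + γ is nonnegative on Q′.

By Farkas' lemma, this function is a nonnegative combination of the constant 1 and the slacks of the O(s) inequalities. Evaluate these combinations at fixed preimages of the points z^b. This gives a nonnegative factorization of size O(s) of the matrix γ((1 − aᵀb)² + 1), whose remaining row a = 0 is constant. For large C₀, this contradicts (F1). ∎

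### 6.2 Complete Graphs

**Theorem 3.** *Consider an ε-robust sphere formulation of K_n of size at most s.*

*(i) In every dimension, ε ≤ C(log s)²/n².*

*(ii) If the dimension is m + 1, where 1 ≤ m ≤ n, then*

$$\varepsilon\le\frac{L^2}{m^2}\,4^{-(n-L)/m},\qquad L=C\log s\,\log n .$$

*Proof.* Put k = ⌈C₀ log s⌉. We first prove the following claim. If the labelings with images in a ball of radius R centred on the sphere shatter (k+1)w variables, for an integer w ≥ 1, then

$$\varepsilon<10R^2/w^2.\tag{6}$$

Split these variables into sets I₀,…,I_k of size w. For each b ∈ {0,1}^k, choose one of these labelings, x^b, that equals 1 on I₀ and b_l on I_l. Let ℓ_a be the linear function of μ whose value at labelings is

$$\frac12\Big(\sum_{i\in I_0}x_i-\sum_{l=1}^k a_l\sum_{i\in I_l}x_i\Big)^2 .$$

Its coefficients lie in [−1,1], and its value at x^b is (w²/2)(1 − aᵀb)². Lemma 4 with γ = w²/2 gives (6).

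(i) If n < k + 1, the bound follows from ε ≤ 1. Otherwise apply (6) with R = 2 and w = ⌊n/(k+1)⌋.

(ii) Put L₀ = (k+1)log(n+1), and take C large enough that L ≥ L₀. If L₀ > n, the claimed bound is at least 1. Otherwise let

$$u=\max(m,L_0)\le n,\qquad R=16\cdot2^{-(n-u)/m}.$$

By (F5), some ball of radius R contains the images of at least 2^u labelings. By (F4), these labelings shatter at least u/log(n+1) variables. So (6) holds with w = ⌊u/L₀⌋ ≥ m/(2L₀). Since u ≤ m + L₀,

$$\varepsilon\le40960\,\frac{L_0^2}{m^2}\,4^{-(n-L_0)/m}.$$

Increasing C absorbs the numerical factor. ∎

For polynomial s we have L = O(log² n). The ratio between the bounds of Theorems 3 and 2 is then O(log⁴ n)·2^{O((log² n)/m)}. This is O(log⁴ n) when m ≥ log² n.

### 6.3 Grids

We need a version of the embedding in [1] with bounded coefficients.

**Lemma 5.** *For each k there are a square grid Γ of side O(k), labelings χ(b) of Γ, and affine functions f_a of its marginals, for a, b ∈ {0,1}^k, with the following properties. Each f_a is nonnegative on M_Γ, its non-constant coefficients are O(k), and*

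$$f_a(\mu(\chi(b)))=(1-a^{\mathsf T}b)^2 .$$

*Proof.* The Boolean relations x = y, x ≠ y and z = xy are the zero sets of the nonnegative integer penalties

$$(x-y)^2,\qquad(1-x-y)^2,\qquad xy-2xz-2yz+3z .$$

These are pairwise functions on an edge or a triangle. Two wires can be crossed by a planar circuit of AND and NOT gates [14]. Hence there is a fixed planar cell that passes one bit horizontally, passes another vertically, and has a vertex holding their product.

Arrange k × k cells, and in each diagonal cell require the two inputs to be equal. The labelings of zero penalty correspond to the vectors b ∈ {0,1}^k. In such a labeling, the product vertex v_ij of cell (i,j) holds b_i b_j.

This graph has bounded degree. It is a minor of a grid Γ of side O(k), with each cell drawn in a square of constant size. Move each term of the penalty to a corresponding vertex or edge of Γ. Add equality penalties, of a large constant weight, along a spanning tree of each branch set. Making one inconsistent branch set constant changes the moved terms by O(1).

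The total penalty W therefore has non-constant coefficients O(1). It is zero on labelings that encode some b, and at least 1 on all others. Let χ(b) be a labeling that encodes b, and set

$$f_a=1-2\sum_i a_ix_{v_{ii}}+\sum_{i,j}a_ia_jx_{v_{ij}}+2kW .$$

This equals (1 − aᵀb)² on labelings that encode b. On all other labelings it is at least 1. ∎

**Theorem 4.** *Let G be the square grid with n vertices, with n large. Let 1 ≤ m ≤ n and n² ≤ s ≤ 2^{cn^{1/3}}. Let ε\* be the supremum of the tolerances of sphere formulations of G of size at most s and dimension m + 1. Then*

$$\frac cn\,2^{-Cn/(m\log s)}\ \le\ \varepsilon^*\ \le\ \frac{C\log^3s}{n}\,2^{-cn/(m\log s)} .$$

*The left-hand bound is achieved by an exact formulation.*

*Proof.* **Construction.** Choose an integer h = Θ(log s) such that O(n2^h) inequalities fit within size s. Let S consist of every h-th row, so that |S| ≤ n/h and G − S has treewidth less than h.

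Require that μ ∈ L_G and that its restriction to G − S lie in M_{G−S}. Apply Lemma 3 to the variables of S only. By Lemma 1 and (2),

$$\operatorname{dist}(\mu)\le4\sum_{i\in S}\mu_i(1-\mu_i)\le1024\,m\,4^{n/(hm)}(1-\|\sigma\|^2).$$

This proves exactness and the left-hand bound.

**Impossibility.** Put k′ = ⌈C₀ log s⌉ and k = 20k′. The grid contains T = Θ(n/k²) disjoint copies of the grid Γ of Lemma 5. Let R = 16·2^{−kT/(2m)}. By (F5), some ball of radius R contains the images of a set X of labelings with density at least 2^{−kT/2} in {0,1}^V.

For D = (b¹,…,b^T) ∈ {0,1}^{kT}, let χ(D) equal χ(b^t) on the t-th copy and zero elsewhere. Averaging over y ∈ {0,1}^V gives a y for which

$$\mathcal D=\{D:\ \chi(D)\oplus y\in X\}$$

has at least 2^{kT/2} elements. By (F4), 𝒟 shatters a set of at least kT/10 coordinates. At least T/20 copies therefore contain at least k/20 = k′ of these coordinates each. Call such copies *good*, and mark k′ shattered coordinates in each of them.

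For b ∈ {0,1}^{k′}, choose D ∈ 𝒟 that equals b on the marked coordinates of every good copy. Set x^b = χ(D) ⊕ y.

For a ∈ {0,1}^{k′} and each good copy, place a on the marked coordinates, pad it with zeros, and take the corresponding function of Lemma 5. Sum these functions over the good copies and substitute x ⊕ y for x. The result is a nonnegative pairwise function on G. Its non-constant coefficients are O(k), because the copies are disjoint and all degrees are at most four.

After division by Ck, these functions satisfy the hypotheses of Lemma 4 with k′ in place of k and

$$\gamma=\Omega(T/k)=\Omega(n/\log^3s).$$

The upper bound on s ensures γ ≥ 1/2. Hence

$$\varepsilon<5R^2/\gamma=O\!\Big(\frac{\log^3s}{n}\Big)\,2^{-kT/m}.$$

Finally, kT = Ω(n/log s). ∎

### 6.4 Discussion

The theorems have three direct consequences. In each, the size bound is nᵃ for a fixed a ≥ 3.

**1)** On K_n, the least dimension that achieves tolerance n^{−b}, for fixed b > 2, is

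$$\Big(\frac{2}{b-2}+o(1)\Big)\frac{n}{\log n}.$$

On the square grid, for fixed b > 1, it is Θ(n/log² n).

**2)** On K_n, the best tolerance of a circle is 2^{−2n+O(log² n)}. The sphere equation must then be enforced to about two bits per variable.

**3)** The same bounds govern penalty methods. Suppose that maximizing ⟨θ,π(z)⟩ − κ|‖σ(z)‖² − 1| over Q gives MAP(θ) for all ‖θ‖_∞ ≤ 1, where κ ≥ 1. By (1), the formulation is 1/(2κ)-robust. So Theorems 3 and 4 bound κ from below, while (5) gives a sufficient value.

## 7 Conclusions

For binary pairwise models, the sphere of LS-LP has optimal dimension, up to a constant, among spheres on the marginals that exclude fractional points. On complete graphs its tolerance is within O(log² n) of the best at polynomial size. Auxiliary variables reduce the dimension to two, at a cost in precision that we determined for complete graphs up to the factors stated after Theorem 3, and for grids up to constants in the exponent and a polylogarithmic factor.

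These results concern the formulations. We make no claim about how ADMM behaves on the compressed ones. It remains open whether Lemma 2 extends to factors of higher order, and what its best constant is.

## Appendix A: Proof of Lemma 2

Use variables y ∈ {±1}ⁿ and write

$$f=a_0+\sum_ia_iy_i+\sum_{i<j}a_{ij}y_iy_j .$$

Set a_ji = a_ij and a_ii = 0, and define the symmetric tensor

$$H_{ijkl}=\langle a_{ij},a_{kl}\rangle+\langle a_{ik},a_{jl}\rangle+\langle a_{il},a_{jk}\rangle .$$

For distinct indices, 2H_ijkl is the coefficient of y_i y_j y_k y_l in the multilinear expansion of ‖f‖² = 1. Therefore

$$H_{ijkl}=0\quad\text{for distinct }i,j,k,l.\tag{7}$$

Take a maximal matching in the graph of pairs with a_ij ≠ 0. Let it cover N vertices. We will prove that N ≤ 296r.

This suffices. After the matched variables are fixed, f is affine in the others. Its norm is constant, so its linear coefficients are pairwise orthogonal. At most r of them are nonzero, and fixing those variables makes f constant.

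From now on, assume N > 0 and let i, j, k, l range over the matched vertices.

### A.1 Scaling

We use matrix scaling in the manner of Sinkhorn and Knopp [5]. Replacing a_ij by e^{(t_i+t_j)/2}a_ij preserves (7). Consider

$$\Psi(t)=\sum_{i<j}\|a_{ij}\|^2e^{t_i+t_j}-\sum_it_i .$$

This function is bounded below, as one sees by keeping only the matching edges in the first sum. Hence its gradient tends to zero along some sequence. Along this sequence the rescaled vectors have row sums Σ_j‖a_ij‖² tending to 1, so they are bounded. Passing to a limit, we may assume both (7) and

$$\sum_j\|a_{ij}\|^2=1\quad\text{for every }i.\tag{8}$$

Only (7) and (8) are used below. For 1 ≤ α ≤ r, let A_α be the symmetric N × N matrix of the α-th coordinates of the vectors a_ij. Then (8) says that Σ_α(A_α²)_ii = 1.

### A.2 Weight on Subspaces

We claim that every orthogonal projection P satisfies

$$\sum_\alpha\|PA_\alpha P\|^2\le6\operatorname{tr}P.\tag{9}$$

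For real y, expand ‖Σ_{i<j} a_ij y_i y_j‖². The products of disjoint edges cancel by (7), which leaves

$$\frac14\sum_\alpha(y^{\mathsf T}A_\alpha y)^2=\sum_{i,\alpha}y_i^2(A_\alpha y)_i^2-\sum_{i<j}\|a_{ij}\|^2y_i^2y_j^2 .$$

Let y be a centred Gaussian vector with covariance P. Then

$$\mathbb E\,(y^{\mathsf T}A_\alpha y)^2=(\operatorname{tr}A_\alpha P)^2+2\|PA_\alpha P\|^2,$$

$$\mathbb E\,y_i^2(A_\alpha y)_i^2\le3P_{ii}(A_\alpha PA_\alpha)_{ii}\le3P_{ii}(A_\alpha^2)_{ii}.$$

Summing and using (8) gives (9).

### A.3 Splitting the Matrices

We claim that there are matrices U_α with

$$A_\alpha=U_\alpha+U_\alpha^{\mathsf T},\qquad\sum_\alpha U_\alpha U_\alpha^{\mathsf T}\preceq3I.\tag{10}$$

This is a matrix analogue of orienting a sparse graph with bounded out-degree [8]. Splittings into a row part and a column part are familiar from noncommutative Khintchine inequalities [12].

Let 𝒰 be the compact convex set of tuples with U_α + U_αᵀ = A_α and ‖U_α‖ ≤ ‖A_α‖. Let Z ⪰ 0 have trace one. Work in an orthonormal eigenbasis of Z, with eigenvalues z₁ ≤ … ≤ z_N. In this basis, let U_α be the strictly upper triangular part of A_α plus half its diagonal. Let P_t be the spectral projection of Z for the eigenvalues above t. By (9),

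$$\operatorname{tr}\Big(Z\sum_\alpha U_\alpha U_\alpha^{\mathsf T}\Big)\le\frac12\sum_{\alpha,i,j}\min(z_i,z_j)(A_\alpha)_{ij}^2=\frac12\int_0^\infty\sum_\alpha\|P_tA_\alpha P_t\|^2\,dt\le3 .$$

The left side is convex in the tuple (U_α) and linear in Z. By the minimax theorem [7], a single tuple in 𝒰 satisfies this bound for all Z. This proves (10).

### A.4 The Fourth Moment

By (10), Σ_α‖U_α‖² ≤ 3N. Applying (10) once more shows that each of

$$\sum_{\alpha,\beta}\|U_\alpha U_\beta\|^2,\qquad\sum_{\alpha,\beta}\|U_\alpha^{\mathsf T}U_\beta\|^2,\qquad\sum_{\alpha,\beta}\|U_\alpha^{\mathsf T}U_\beta^{\mathsf T}\|^2$$

is at most 9N. The only product of two factors not covered has the pattern UUᵀ.

Now expand

$$J=\sum_{\alpha,\beta}\operatorname{tr}(A_\alpha A_\beta A_\alpha A_\beta)$$

into 16 sums using (10). In a cyclic word of length four, two occurrences of the pattern UUᵀ cannot overlap. So one of the two ways of cutting the word into adjacent pairs avoids this pattern. By Cauchy–Schwarz, each of the 16 sums has absolute value at most 9N. Thus |J| ≤ 144N.

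By (7), every nonzero entry of H has a repeated index, and H_iikl = 2⟨a_ik, a_il⟩. There are six choices for the positions of the repeated index, so (8) gives

$$\|H\|^2\le6\sum_{i,k,l}4\|a_{ik}\|^2\|a_{il}\|^2=24N.$$

On the other hand, the symmetry of H gives

$$\frac13\|H\|^2=\sum_{i,j,k,l}H_{ijkl}\langle a_{ij},a_{kl}\rangle=\sum_{\alpha,\beta}(\operatorname{tr}A_\alpha A_\beta)^2+2J.$$

Since Σ_α tr A_α² = N, we conclude that

$$\frac{N^2}{r}\le\sum_\alpha(\operatorname{tr}A_\alpha^2)^2\le8N+288N=296N.$$

Hence N ≤ 296r. ∎
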